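# SAFE ADAPTATION WITH LEARNED LINEAR FACTORS: CONSTRUCTION AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a shift rescales factors shared by several tasks, a task with late labels can be updated from tasks with early ones. An update is *safe* if its expected improvement is unaffected by the part of the shift that the early labels miss. The best safe update is known when the factors are given. How much of its gain survives when they must be learned? We answer for linear, identifiable factors, a known base, fixed inputs, and squared error averaged over past and current label noise. For Gaussian labels we find a ceiling that binds every safe update at every sample size. An exactly safe update reaches it at each instance, up to $O(1/n)$ with $n$ rounds of labels. If the zero pattern of the readouts is known, the ceiling is the known-factor gain. If the model leaves room for one more factor, read only by the slow task, the ceiling is zero, even when that task's shift is identified. In well-separated models this loss sets in when unseen shifts of size $e^{\Theta(n)}$ are allowed. For logistic labels, no safe update gains anywhere once the model contains an open set of uncovered instances in which every task reads some factor.

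## 1 INTRODUCTION

A recommender observes this week's clicks long before this week's purchases. If behaviour has shifted, it would like to correct its purchase model now. Clicks are a *fast* task and purchases a *slow* one. Some of what drives purchases may leave no trace in clicks, so the correction can do harm.

Anonymous (2027), our source paper, models the shift as a rescaling of shared factors. A slow task is *covered* if fast tasks read all the factors that it reads. Otherwise part of its change is unknown, and an update that overlaps with this part has unbounded worst-case loss. Their Theorem 1 finds the best update with zero overlap, a projection of the refit. That theorem takes the factors as given. Separately, they show that two past windows identify the factors, and they bound the estimation risk under full coverage.

A deployment needs both results at once, since it must project off a direction that it has only estimated. Yet any remaining overlap, however small, is multiplied by an unbounded change. We therefore ask whether safety can be learned, and what gain is then left.

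The answer depends on which other models the learner has to allow for. With Gaussian labels and a known number of factors, exact safety is achievable, and an instance whose factors are all read adapts in full. Allowing for a single further factor can remove the whole gain. This happens even if that factor is promised to be strong, so that the data exclude it with exponentially small error. With logistic labels, even a known zero pattern does not help an uncovered task.

In the linear model of Section 3.1, we contribute:

- **The exact value.** For Gaussian labels, the best safe gain is the squared length of the change's projection on a subspace defined by polynomials (Theorem 1). Section 4 constructs an update that approaches it.
- **Lower bounds.** We compute this subspace when the number of factors is known, and show that a possible extra factor collapses it (Theorem 2). Logistic labels can rule out every safe gain (Theorem 3).
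- **The scale.** For separated Gaussian models, these losses arise at shifts exponential in the sample size. Without separation, shifts beyond its square root suffice (Theorem 4).

## 2 AN ESTIMATED PROJECTION AFTER A SHIFT

Suppose the slow task's coefficients change by $a+u\phi\in\mathbb R^p$, with $p\ge2$. The vector $a$ is known, the number $u$ is unobserved, and $a^\top\phi\neq0$. The past gives an estimate $\hat\phi\sim\mathcal N(\phi,I/n)$ of the unit vector $\phi$.

One remedy is to **plug in the estimate** and serve $\delta=a-\hat\phi\hat\phi^\top a/\|\hat\phi\|^2$. Rotational symmetry about $\phi$ gives
$$\phi^\top\mathbb E\delta=(a^\top\phi)\,\mathbb E\sin^2\angle(\hat\phi,\phi)\neq0 .$$
The improvement contains the term $2u\,\phi^\top\mathbb E\delta$, so its worst case is $-\infty$ for every $n$.

A second remedy is to **clear the denominator**. With two independent estimates, serve
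$$\delta=(\hat\phi_1^\top\hat\phi_2)\,a-(a^\top\hat\phi_1)\,\hat\phi_2 .$$
Its mean $\|\phi\|^2a-(a^\top\phi)\phi$ is exactly orthogonal to $\phi$, and its variance is $O(1/n)$.

In the factor model no unbiased $\hat\phi$ is supplied. The factors are unordered eigenvectors of a noisy matrix pencil, and the learner may not know which are read. We show that polynomials nevertheless achieve everything that a safe update can.

## 3 FROM LEARNED FACTORS TO THE BEST SAFE UPDATE

### 3.1 MODEL AND PROBLEM

**Model.** There are $T$ tasks, a set $D$ of fast tasks, and a slow task $t\notin D$. The windows are $e=1,\dots,m$, with $m\ge2$, and the current window $\star$. Task $i$ has mean, or logit,
$$f_i^0(x)+\sum_{j=1}^k w_{ij}\,s_{ej}\,\phi_j^\top x,\qquad x\in\mathbb R^p. \tag{1}$$
The base $f^0$ is known. A *world* $\omega=(W,\Phi,s_1,\dots,s_m,s_\star)$ collects the unknown readouts, factors (the rows of $\Phi$) and gains. Window $e$ has the *slice* $Y_e=W\operatorname{diag}(s_e)\Phi$. The vector $\mu(\omega)\in\mathbb R^N$ stacks the past slices and the fast rows of $Y_\star$.

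**Labels.** All tasks are labelled in past windows, and only fast tasks in the current one. Labels are independent and taken at fixed inputs. They are either Gaussian with variance $\sigma^2>0$ or binary with logistic link. Having *$n$ rounds* means that one list of inputs spanning $\mathbb R^p$ is labelled $n$ times for each labelled task and window.

**What the learner knows.** A world is *regular* if $W$ and $\Phi$ have rank $k$ and the profiles $(s_{1j},\dots,s_{mj})$ are nonzero and pairwise nonproportional. These are the source's identification conditions. The *pattern* of a world is the support of $W$. For a pattern $S$, let $E_S$ be the linear space of parameters whose readouts vanish off $S$.

The learner knows a *class*. It lists finitely many patterns, distinct up to column order and possibly with different $k$. For each it gives a nonempty open subset of $E_S$, made of regular worlds with that pattern and leaving $s_\star$ unrestricted. These sets can encode strong promises, such as signs, large gaps and large nonzero readouts.

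Factor $j$ is *unread* if $w_{dj}=0$ for all $d\in D$. It is *hidden* if in addition $w_{tj}\ne0$.

**Cost.** Served inputs have $\mathbb Exx^\top=I$. Not adapting uses the mean past gain $\bar s$. With $\theta=s_\star-\bar s$, it misses the change $b=\sum_jw_{tj}\theta_j\phi_j$. Let $b_R$ be the same sum over read factors only. An *update* is a possibly randomized function $\delta\in\mathbb R^p$ of the labels, added to the slow task's coefficients. Its improvement is
$$\mathcal I(\delta;\omega)=\|b\|^2-\mathbb E\|\delta-b\|^2=2b^\top\mathbb E\delta-\mathbb E\|\delta\|^2. \tag{2}$$
The expectation includes the noise of the past labels.

**Problem.** Unread current gains do not affect the labels. Hence (2) is bounded below as they vary if and only if $\mathbb E\|\delta\|^2<\infty$ and
$$\phi_j^\top\mathbb E\delta=0\quad\text{for every hidden }j, \tag{3}$$
as in the source's Lemma 2. We call $\delta$ *safe* if this holds in every world of the class.

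Write $\Pi$ for orthogonal projection and $H$ for the span of the hidden factors. With known factors and unlimited early labels, the source's update gains $\|\Pi_{H^\perp}b\|^2$. We call this the *known-factor gain*.

### 3.2 WHAT A SAFE UPDATE CAN GAIN

Let $\mathcal P$ contain the polynomial maps $P:\mathbb R^N\to\mathbb R^p$ with $\phi_j^\top P(\mu(\omega))=0$ for every world of the class and every hidden $j$. The *allowed subspace* is
$$V(\omega)=\{P(\mu(\omega)):P\in\mathcal P\}.$$

**Theorem 1 (The value of safe adaptation).** *Fix a class, and let the labels be Gaussian.*

*(i) For any finite set of labels, every safe update has $\mathbb E\delta\in V(\omega)$ in every world of the class. Hence $\mathcal I(\delta;\omega)\le\|\Pi_{V(\omega)}b\|^2$.*

*(ii) There are safe updates $\delta_n$, using $n$ rounds, such that in every world of the class*
$$\mathcal I(\delta_n;\omega)\ge\|\Pi_{V(\omega)}b\|^2-C_\omega/n.$$
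*The constant $C_\omega$ does not depend on the unread current gains.*

A polynomial identity on an open subset of $E_S$ holds on all of $E_S$. Thus $\mathcal P$ depends only on the list of patterns, and no promise about signs, gaps or signal strength raises the ceiling.

### 3.3 WHICH FACTORS IT MUST AVOID

Call factor $j$ of $\omega$ *suspect* if some listed pattern with $k$ columns, in some column order, contains the pattern of $\omega$ and makes $j$ hidden. Hidden factors are suspect, and suspect factors are unread.

**Theorem 2 (The allowed subspace).** *Let $\omega$ be a world of the class with $k$ factors.*

*(i) If no listed pattern has more than $k$ columns, then $V(\omega)=\{\phi_j:j\text{ suspect}\}^\perp$.*

*(ii) Suppose a listed pattern, in some column order, contains the pattern of $\omega$ in its first $k$ columns and has a hidden factor in a further column. Then $V(\omega)=\{0\}$.*

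If only one pattern is listed, suspect means hidden. Learning the factors then costs only $O(1/n)$, with no loss of safety. At the other extreme, only a bound on $k$ is known.

**Corollary 1 (An upper bound is not enough).** *Let the class be all regular worlds with at most $K\le\min(T,p)$ factors. If $k=K$, then $V(\omega)$ is the orthogonal complement of all unread factors. If $k<K$, then $V(\omega)=\{0\}$.*

**Coverage no longer suffices.** The source's running example has four tasks and three factors. Take its three fast tasks, Gaussian labels and $p\ge4$. Purchase is covered, and not adapting to a campaign of size $r$ costs $.350\,r^2$. For $K=3$, a safe update recovers all of this as $n$ grows. For $K=4$, none recovers any of it at any $n$. Both classes contain uncovered worlds that finite data cannot exclude with certainty, so possible confusion alone does not explain the difference.

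A covered task can lose even when $k$ is known. Take $k=K=2$ and unit factors with inner product $\rho$. The fast task and task $t$ have readout $(1,0)$, and a second slow task has $(0,1)$. The known-factor gain is $\theta_1^2$, but the ceiling is $(1-\rho^2)\theta_1^2$. Task $t$ must avoid a factor that it does not read.

**Few early labels.** The source's Theorem 1 keeps the early labels finite and averages over the read change. Accordingly, let the read $\theta_j$ be independent $\mathcal N(0,v\varsigma_j^2)$, where $\varsigma_j^2$ is the mean square of factor $j$'s past gains. The unread changes may have any conditional law. Let $b_W$ be the posterior mean of $b_R$ given the early labels and the true past parameters.

**Corollary 2 (The projected update can be learned).** *Fix finitely many Gaussian early labels, and take $n$ rounds of Gaussian past labels. At past parameters falling under Theorem 2(i), every safe update has average improvement at most $\mathbb E\|\Pi_Vb_W\|^2$. One sequence of safe updates attains this up to $O(1/n)$ at each such parameter.*

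For a single listed pattern, $\Pi_Vb_W$ is the source's projected update, so its full guarantee carries over in the limit.

### 3.4 WHY LOGISTIC LABELS LEAVE NOTHING

The source treats binary tasks by linearizing the logit. Exact safety with learned factors does not survive that step. Here (2) is measured on the logit scale.

**Theorem 3 (No safe gain from logistic labels).** *Take any finite set of binary labels. Suppose the class lists a pattern that has a hidden factor and in which every task reads some factor. Then every safe update has $\mathbb E\delta=0$, and so $\mathcal I(\delta;\omega)=-\mathbb E\|\delta\|^2$, in every world of the class.*

Not adapting is then the unique best safe update. This holds when the pattern is known, however small its open set. It also holds in every covered world of a larger class.

## 4 THE POLYNOMIAL UPDATE

A pilot sample chooses a combination of maps in $\mathcal P$, and fresh samples estimate that combination without bias. A poor pilot can cost gain but cannot break safety.

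**Generators.** The set $\mathcal P$ is a submodule of $\mathbb R[\mu]^p$, so it is finitely generated. Put generators in the columns of a polynomial matrix $A$ of degree at most $\ell$. Then $V(\omega)=\operatorname{range}A(\mu(\omega))$.

**Unbiased evaluation.** Split the rounds into $\ell+1$ equal batches, discarding any remainder. If $n\le\ell$, serve zero. Least squares gives independent unbiased estimates $X_0,\dots,X_\ell$ of $\mu$. Form $\widetilde A$ by replacing each monomial $\mu_{i_1}\cdots\mu_{i_q}$ of $A$ with $X_{1,i_1}\cdots X_{q,i_q}$.

**Pilot.** From $X_0$, compute an estimate $\hat b$ of $b_R$ with norm at most $n$ (Appendix C). Let $\widehat A$ be $A(X_0)$ with singular values below $n^{-1/8}$ set to zero. Serve
$$\delta_n=\widetilde A\,\widehat A^{+}\hat b. \tag{4}$$
Given $X_0$, the mean of (4) lies in the range of $A(\mu)$. Safety therefore needs only independent, centred noise of finite variance, with a law that does not depend on the unread gains.

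**An explicit family.** Take Corollary 1 with $k=K=T=p$ and two past windows. Let $\lambda_j$ be the eigenvalues of $B=\operatorname{adj}(Y_2)Y_1$, and put $N_j=\operatorname{adj}(\lambda_jI-B)$. The maps
$$P_{q,d}=\sum_j\lambda_j^q\,N_jN_j^\top Y_2^\top\mathbf e_d,\qquad 0\le q<k,\quad d\in D,$$
are symmetric in the eigenvalues, hence polynomial in the slices. If $Y_2$ is invertible, then $N_j=c_j\Phi^{-1}\mathbf e_j\phi_j^\top$ with $c_j=\prod_{i\ne j}(\lambda_j-\lambda_i)$. So
$$\phi_j^\top P_{q,d}=\lambda_j^q\,c_j^2\,\|\phi_j\|^2\,s_{2j}\,w_{dj}.$$
These maps avoid every unread factor without deciding which factors are unread. By the Vandermonde determinant, they span $V(\omega)$ wherever $Y_2$ is invertible.

## 5 BOUNDED SHIFTS

How large must the unread change be for the ceiling to bind? Let $\mathcal C(L)$ hold the worlds of the class with $|\theta_j|\le1$ on read factors and $|\theta_j|\le L$ on unread ones. A sequence $\delta_n$ *tolerates* $L_n$ if
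$$\inf_n\ \inf_{\omega\in\mathcal C(L_n)}\mathcal I(\delta_n;\omega)>-\infty.$$

A class is *separated* if, for each pattern, its past parameters have a compact closure whose members are regular and keep that pattern. It is *boxed* if it consists of all regular worlds with a listed pattern whose past parameters have entries in a fixed interval $(-R,R)$.

**Theorem 4 (The scale of the obstruction).** *Take $n$ rounds of Gaussian labels.*

*(i) For a separated class, there are $c>0$ and updates whose improvement converges to the known-factor gain uniformly on $\mathcal C(e^{cn})$.*

*(ii) In any class, let $\omega\in\mathcal C(1)$ fall under either case of Theorem 2. There is $C$ such that every sequence tolerating $e^{Cn}$ has*
$$\limsup_n\mathcal I(\delta_n;\omega)\le\|\Pi_{V(\omega)}b\|^2.$$

*(iii) For a boxed class, the conclusion of (ii) holds for every sequence tolerating some $L_n$ with $L_n/\sqrt n\to\infty$.*

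Separation thus leaves the ceiling unchanged but postpones it, from shifts just beyond $\sqrt n$ to shifts of size $e^{\Theta(n)}$.

## 6 RELATED WORK

**Safe decisions.** The model, the overlap condition and the projected update are due to Anonymous (2027). Their estimation lower bound concerns a covered task's risk and vanishes as the past grows. Ours concern safety and persist at every sample size. They do not contradict that paper's guarantees, which take the fitted readouts as given. Giacomini & Kitagawa (2021) develop robust Bayesian inference that leaves an unidentified part unrestricted. Montiel Olea et al. (2026) show that plug-in policies can have infinite risk, and that inaction can be uniquely minimax. Their result concerns the worst-case parameter, whereas our ceiling holds at each world, including favourable ones.

**Exact constraints on expectations.** Estimating polynomials by products of independent observations goes back to Halmos (1946). Andrews & Armstrong (2017) combine unbiased instrumental-variable estimators with weights from an independent sample, the device we use in (4). Kagan & Palamodov (1967) and Linnik (1968) apply ideals of holomorphic functions to unbiased estimation and similar tests, and Appendix A borrows that idea. McCormack (2025) characterizes unbiased tests in discrete models by separating polynomials. In our problem the mean is constrained only to avoid an unknown subspace, and we determine the gain that this permits.

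**Factor recovery.** Lemma 3 is a local complex form of the pencil argument of Leurgans et al. (1993), which the source also uses.

## 7 CONCLUSION

For linear factors with Gaussian labels and a known pattern, the projected update extends to learned factors with exact safety and vanishing cost. An unknown pattern can enlarge the subspace to be avoided. A possible extra hidden factor, or logistic labels with an uncovered pattern, can remove all safe gain.

Our guarantee averages over past label noise and is not conditional on one fitted model. The $O(1/n)$ term is pointwise, and we make no claim about the running time of (4). We have not shown that $\sqrt n$ is sharp in Theorem 4(iii). Versions of Theorem 3 for bounded shifts, or averaged over random inputs, remain open.

## OVERVIEW: RESULTS AND NOTATION

| result | stated | proved |
|---|---|---|
| Theorem 1(i) | 3.2 | A |
| Theorem 2, Corollary 1 | 3.3 | B |
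| Theorem 1(ii), Corollary 2 | 3.2, 3.3 | C |
| Theorem 3 | 3.4 | D |
| Theorem 4 | 5 | E |

Constants may change between lines and never depend on $n$ or $L_n$. Transposes are not conjugated. We repeatedly use the following consequence of (2). If $\mathbb E\delta\in V$, then
$$\mathcal I(\delta;\omega)=\|\Pi_Vb\|^2-\mathbb E\|\delta-\Pi_Vb\|^2. \tag{5}$$
Also $\Pi_Vb=\Pi_Vb_R$, because $V\subseteq H^\perp$.

## A WHAT CAN THE MEAN OF A SAFE UPDATE BE?

This appendix shows that the mean is an entire function, and that at any one point a polynomial can take its place.

**Lemma 1 (Gaussian means are entire).** *If $M=\mathbb E_{\mu_0}\|\delta\|^2<\infty$, then $F(\mu)=\mathbb E_\mu\delta$ extends to an entire map on $\mathbb C^N$. With $n$ rounds,*
$$\|F(z)-F(\mu_0)\|^2\le M\big(e^{Cn\|z-\mu_0\|^2}-1\big).$$

*Proof.* Let $\varepsilon$ be the noise under $\mu_0$. Let $h$ be the shift of the label means, which is linear in $z-\mu_0$. Put
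$$\Lambda_z=\exp\{h^\top\varepsilon/\sigma^2-h^\top h/(2\sigma^2)\}.$$
For real $z$ this is the likelihood ratio, so $F(z)=\mathbb E_{\mu_0}[\delta\Lambda_z]$. On compact sets of complex $z$, we have $|\Lambda_z|\le C'e^{C'\|\varepsilon\|}$ for some $C'$, which may depend on $n$. This bound is square integrable, so the expectation is entire.

Gaussian integration gives $\mathbb E\Lambda_z=1$ and $\mathbb E|\Lambda_z|^2=e^{\|h\|^2/\sigma^2}$. Apply Cauchy–Schwarz to $\mathbb E[\delta(\Lambda_z-1)]$, with $\|h\|^2\le Cn\|z-\mu_0\|^2$. □

We need two published facts.

**(F1)** The Euclidean closure of the image of a complex polynomial map is an algebraic set (Mumford, 1976, Section 2C).

**(F2)** A holomorphic germ vanishing on an algebraic set $\mathcal Z$ is a combination, with holomorphic coefficients, of polynomials vanishing on $\mathcal Z$ (Serre, 1956, Proposition 4). At points outside $\mathcal Z$ this is trivial.

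**Lemma 2 (Polynomial replacement).** *Let $(z_a,\xi_a):\mathbb C^{q_a}\to\mathbb C^{N}\times\mathbb C^p$ be finitely many polynomial maps with real coefficients. Let $F$ be holomorphic on an open neighbourhood $\Omega$ of a real point $z^0$, with $F(z^0)$ real. Suppose $\xi_a(\zeta)^\top F(z_a(\zeta))=0$ whenever $z_a(\zeta)\in\Omega$. Then some real polynomial map $P$ has $P(z^0)=F(z^0)$ and $\xi_a^\top P(z_a)\equiv0$ for every $a$.*

*Proof.* Let $\mathcal Z$ be the closure of the set of points $(z_a(\zeta),c\,\xi_a(\zeta))$, over all $a$, $\zeta$ and $c\in\mathbb C$. It is algebraic by (F1). It is stable under scaling $\xi$, so its ideal has generators $g_i(z,\xi)$ homogeneous in $\xi$.

By continuity, $\xi^\top F(z)$ vanishes on $\mathcal Z\cap(\Omega\times\mathbb C^p)$. By (F2), it equals $\sum_ih_ig_i$ near $(z^0,0)$, with holomorphic $h_i$. Taking terms of degree one in $\xi$ gives
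$$\xi^\top F(z)=\sum_{\deg_\xi g_i=0}g_i(z)\,\xi^\top\nabla_\xi h_i(z,0)+\sum_{\deg_\xi g_i=1}h_i(z,0)\,g_i(z,\xi).$$
On the right, set $z=z^0$ inside the $h_i$ only. The result is a polynomial $\xi^\top P(z)$ that vanishes on $\mathcal Z$, and $P(z^0)=F(z^0)$. Taking real parts of its coefficients preserves both required identities. □

*Proof of Theorem 1(i).* If no listed pattern has a hidden factor, then $V=\mathbb R^p$ and (5) applies. Otherwise let $F$ be given by Lemma 1. For each listed $S$ and hidden $j$, the entire function $\omega'\mapsto\phi_j'^\top F(\mu(\omega'))$ vanishes on a real open subset of $E_S$, by (3). It therefore vanishes on the complexification of $E_S$.

Apply Lemma 2 to the maps $\omega'\mapsto(\mu(\omega'),\phi_j')$ at $z^0=\mu(\omega)$. It gives $P\in\mathcal P$ with $P(\mu(\omega))=\mathbb E_\omega\delta$. Now use (5). □

**Remark (An estimated baseline).** Suppose not adapting serves an unbiased estimate of the mean past coefficients, with error $\eta$. This adds $-2\mathbb E[(\delta-\mathbb E\delta)^\top\eta]$ to (2), which does not depend on the unread gains. The safe updates are unchanged. By (5) and Cauchy–Schwarz, the ceiling rises by at most $\mathbb E\|\eta\|^2$.

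## B WHICH DIRECTIONS ARE ALLOWED?

We first describe all parameters, real or complex, whose past slices are close to those of a regular world.

**Lemma 3 (Local recovery).** *Let $\omega$ be regular with $k$ factors. Its past slices have a complex neighbourhood $\Omega$, with holomorphic maps $u_j,r_j:\Omega\to\mathbb C^p$, such that the following holds. Every complex parameter $\omega'$ with at most $k$ factors and past slices $z=(Z_e)\in\Omega$ has exactly $k$ factors. They can be ordered so that:*

*(a) $\phi_i'^\top u_j=0$ if and only if $i\ne j$, and $r_j=\phi_j'/(\phi_j'^\top u_j)$;*

*(b) the support of $W'$ contains that of $W$;*

*(c) $W'_{:j}\,s'_{ej}\,\phi_j'^\top=Z_eu_jr_j^\top$.*

*For $\omega'=\omega$ the order is the given one, and $r_j=\phi_j$.*

*Proof. Step 1: the pencil.* By regularity, choose $\alpha,\beta\in\mathbb R^m$ with every $\beta^\top s_{\cdot j}\ne0$ and with distinct ratios $\alpha^\top s_{\cdot j}/\beta^\top s_{\cdot j}$. Write $Z_\beta=\sum_e\beta_eZ_e$, and likewise $Z_\alpha$. Set
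$$G=W^+Z_\beta\Phi^+,\qquad B=G^{-1}W^+Z_\alpha\Phi^+.$$
At the slices of $\omega$, $G$ is invertible and $B$ is diagonal with distinct entries. On a small $\Omega$, $B$ thus has simple eigenvalues and a holomorphic eigenvector matrix $Q$, equal to $I$ at the centre. Let $u_j=\Phi^+Q\mathbf e_j$, and let $r_j^\top$ be row $j$ of $Q^{-1}G^{-1}W^+Z_\beta$.

*Step 2: other parameters.* For $\omega'$,
$$G=(W^+W')\operatorname{diag}(\beta^\top s'_{\cdot j})(\Phi'\Phi^+).$$
Since $G$ is invertible, $\omega'$ has $k$ factors and all three matrices are invertible. The columns of $(\Phi'\Phi^+)^{-1}$ are then eigenvectors of $B$. The eigenvalues are simple, so after reordering $\Phi'\Phi^+Q$ is diagonal and invertible. Moreover,
$$Q^{-1}G^{-1}W^+Z_\beta=(\Phi'\Phi^+Q)^{-1}\Phi'.$$
This proves (a), and (c) follows.

*Step 3: supports.* The vector $Z_\beta u_j$ is a nonzero multiple of $W'_{:j}$, and at the centre a nonzero multiple of $W_{:j}$. Shrink $\Omega$ so that its entries that are nonzero at the centre stay nonzero. This gives (b). □

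Applying the lemma in both directions, regular worlds with equal past slices have equal patterns up to order.

Now suppose $\omega'$ has the pattern of $\omega$ up to order. Counting entries in (b) shows that the matched supports are equal. For a read factor $j$, choose $d\in D$ with $w_{dj}\neq0$. With $Z_\star$ the current slice and $\bar Z$ the mean past slice, (a) gives
$$w'_{tj}\theta'_j\phi'_j=\frac{(Z_\beta u_j)_t}{(Z_\beta u_j)_d}\,\big((Z_\star-\bar Z)u_j\big)_d\;r_j. \tag{6}$$
Only a fast row of $Z_\star$ appears. So $b_R$ is determined by $\mu$, and within a pattern it is a locally Lipschitz function of $\mu$.

*Proof of Theorem 2. Step 1: witnesses.* A *witness* for $g\in\mathbb R^p$ is a listed pattern $S$, a hidden index $j$ of $S$, and a parameter $\omega_0\in E_S$ whose $j$th factor is $g$ and which has $\mu(\omega_0)=\mu(\omega)$. The parameter need not belong to the class. The identities defining $\mathcal P$ hold on all of $E_S$, so a vector with a witness is orthogonal to $V(\omega)$.

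In case (i), a reordering of $\omega$ witnesses each suspect factor. In case (ii), pad $\omega$ with factors whose readouts and gains are zero. The added factor vectors are arbitrary, so every $g$ has a witness. This proves (ii) and one inclusion in (i).

*Step 2: the other inclusion.* Let $x$ be orthogonal to the suspect factors, and define on $\Omega$
$$F(z)=x-\sum_{j\text{ suspect}}u_j(z)\,r_j(z)^\top x.$$
At the centre, $F=x$. Take a listed $S$ and any complex $\omega'$ in the complexification of $E_S$ with past slices in $\Omega$. It has at most $k$ factors, so Lemma 3 applies. By (b), $S$ contains the pattern of $\omega$ in the matched order. Each hidden index $i$ of $S$ is therefore suspect, and (a) gives $\phi_i'^\top F(z)=0$.

Lemma 2, applied to the past slices, now yields $P\in\mathcal P$ with value $x$ at $\omega$. This $P$ depends on the past slices only. □

*Proof of Corollary 1.* Let $k=K$ and let $j$ be unread. Making $w_{tj}$ nonzero by a small perturbation preserves regularity, so $j$ is suspect. A read factor is never suspect. For $k<K$, take $k$ full columns and one column supported on task $t$. Since $k+1\le\min(T,p)$, generic parameters with this pattern are regular, and Theorem 2(ii) applies. □

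## C WHY DOES THE POLYNOMIAL UPDATE REACH THE CEILING?

*Proof of Theorem 1(ii). Step 1: the pilot.* Write the class as an increasing union of compact sets $\mathcal K_r$, each a union of one compact set per pattern. Take the least $r\le n$ for which $\mu(\mathcal K_r)$ is within $n^{-1/4}$ of $X_0$. Choose $\hat\omega\in\mathcal K_r$ minimizing $\|\mu(\hat\omega)-X_0\|$, breaking ties lexicographically. Set $\hat b=b_R(\hat\omega)$. If no such $r$ exists, or this vector has norm above $n$, set $\hat b=0$.

Fix $\omega$, and put $\mu=\mu(\omega)$ and $\epsilon=\|X_0-\mu\|$. The event $\mathcal E=\{\epsilon\le n^{-1/4}\}$ fails with probability $O(e^{-c\sqrt n})$. Let $r_0$ be least with $\mu\in\mu(\mathcal K_{r_0})$. Earlier sets have images at positive distance from $\mu$. So do the parts of $\mathcal K_{r_0}$ with other patterns, by Lemma 3.

For large $n$, on $\mathcal E$, the pilot therefore selects $r_0$ and the true pattern, and $\|\mu(\hat\omega)-\mu\|\le2\epsilon$. By (6), $\|\hat b-b_R\|\le C\epsilon$.

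*Step 2: the coefficients.* Write $A=A(\mu)$. On $\mathcal E$ we have $\|A(X_0)-A\|\le C\epsilon$. For large $n$, Weyl's inequality shows that thresholding keeps exactly $\operatorname{rank}A$ singular values, and that $\|\widehat A-A\|\le C\epsilon$. Matrices of equal rank satisfy
$$\|\widehat A^+-A^+\|\le2\|\widehat A^+\|\,\|A^+\|\,\|\widehat A-A\|$$
(Wedin, 1973). Thus $a=\widehat A^+\hat b$ has $\|a-A^+b_R\|\le C\epsilon$ on $\mathcal E$. Always $\|a\|\le n^{9/8}$. Hence $\mathbb E\|a-A^+b_R\|^2=O(1/n)$.

*Step 3: safety and gain.* Independence of the batches gives $\mathbb E\widetilde A=A$ and $\mathbb E\|\widetilde A-A\|^2=O(1/n)$. Since $a$ is bounded and independent of $\widetilde A$, the update has a finite second moment and $\mathbb E\delta_n=A\,\mathbb Ea\in V$. So it is safe for every $n$. As $AA^+b_R=\Pi_Vb$,
$$\mathbb E\|\delta_n-\Pi_Vb\|^2\le2\,\mathbb E\|\widetilde A-A\|^2\,\mathbb E\|a\|^2+2\|A\|^2\,\mathbb E\|a-A^+b_R\|^2=O(1/n).$$
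The left side does not depend on the unread current gains. Equation (5) concludes. □

*Proof of Corollary 2.* By Theorem 2(i), $V$ depends only on the past parameters. Given these, the past labels are independent of the change and the early labels. Averaging (5), and using the orthogonality of a posterior mean to its error, gives
$$\mathbb E\,\mathcal I=\mathbb E\|\Pi_Vb_W\|^2-\mathbb E\|\delta-\Pi_Vb_W\|^2 .$$
This is the upper bound.

For attainment, let $A$ generate the members of $\mathcal P$ that use only past slices. Their values span $V$, by the proof of Theorem 2. Let $y$ be the early labels. Then
$$b_W=\operatorname{Cov}(b_R,y)\operatorname{Cov}(y)^{-1}(y-\mathbb Ey).$$
These moments are polynomials in the terms $W_{:j}s_{ej}\phi_j^\top$, symmetric in $j$, and $\operatorname{Cov}(y)\succeq\sigma^2I$. By Lemma 3(c), the coefficients of this affine map are locally Lipschitz in the past slices.

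Run the pilot on past parameters only. Let $\hat b$ be its affine map applied to $y$, with the map set to zero if its coefficients exceed $n$ in norm. The labels $y$ are independent of all batches, and their second moments do not depend on $n$. Steps 1–3 apply with $b_W$ in place of $b_R$ and an extra factor $1+\|y\|$ in the bounds on $\hat b$ and $a$. They give safety and $\mathbb E\|\delta_n-\Pi_Vb_W\|^2=O(1/n)$. □

## D WHAT GOES WRONG WITH LOGISTIC LABELS?

*Proof of Theorem 3. Outline.* The mean of an update is a finite sum of exponentials. Rescaling the gains separates its terms, so each term must avoid the hidden factor by itself.

*Step 1: the finite sum.* The label vector $y$ has probability $h(y)e^{\tau(y)^\top\mu}/J(\mu)$. Here $h>0$ comes from the base, $J$ normalizes, and $\tau(y)\in\mathbb R^N$ collects the sums $\sum y_lx_l$ for each task and window. Group the outcomes by the finitely many values $a$ of $\tau$:
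$$J(\mu)\,\mathbb E_\mu\delta=\sum_a d_a\,e^{a^\top\mu},\qquad d_a=\sum_{y:\tau(y)=a}h(y)\,\mathbb E[\delta\mid y].$$
The vectors $d_a$ do not depend on the world.

*Step 2: distinct exponents.* Let $S$ be the assumed pattern and $j$ its hidden factor. The set $\mu(E_S)$ contains every coordinate vector of $\mathbb R^N$. Indeed, given a task, choose a factor that it reads. Set that readout, one gain and one coordinate of the factor to one, and everything else to zero.

Hence $(a-a')^\top\mu(\omega)$ is a nonzero polynomial on $E_S$ whenever $a\ne a'$. The numbers $a^\top\mu(\omega)$ are thus distinct on a nonempty open subset $O$ of the class's worlds with pattern $S$.

*Step 3: rescaling.* Fix $\omega\in O$ and multiply all its gains by $\lambda$ near one. The world stays in the class, $\phi_j$ is unchanged, and $\mu$ becomes $\lambda\mu$. By (3),
$$\sum_a(\phi_j^\top d_a)\,e^{\lambda a^\top\mu(\omega)}=0$$
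on an interval of $\lambda$. Exponentials with distinct exponents are linearly independent, so every $\phi_j^\top d_a$ is zero. As $\omega$ ranges over $O$, the vector $\phi_j$ ranges over an open set. Therefore every $d_a$ is zero, and $\mathbb E_\mu\delta=0$ for all $\mu$. □

## E HOW LARGE MUST THE UNREAD CHANGE BE?

*Proof of Theorem 4(i). Step 1: select the pattern.* Let $\mathcal K_S$ hold the worlds with past parameters in the compact closure for $S$ and with all $|\theta_j|\le1$. Every world of $\mathcal C(L)$ shares its past parameters, $\mu$ and $b_R$ with such a world. By Lemma 3, the compact sets $\mu(\mathcal K_S)$ are disjoint. Use half of the rounds to select the one nearest to the least-squares estimate. The choice is wrong with probability at most $Ce^{-c_1n}$, uniformly.

*Step 2: update.* On the other half, run (4) with the generators for the one-pattern list $\{S\}$. Take as pilot the nearest world in $\mathcal K_S$.

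Suppose $S$ is correct. Theorem 2(i), applied to all regular worlds with pattern $S$, gives $\operatorname{range}A=H^\perp$ on $\mathcal K_S$. The rank is constant, so the nonzero singular values are bounded away from zero. The map $b_R$ is continuous on $\mathcal K_S$ and determined by $\mu$, so it is a uniformly continuous function of $\mu$ there. Steps 2–3 of Appendix C then give $\mathbb E\delta_n\in H^\perp$ and $\mathbb E\|\delta_n-\Pi_{H^\perp}b\|^2\to0$ uniformly. By (5), the conditional improvement converges uniformly to the known-factor gain, which is bounded.

*Step 3: a wrong selection.* The pilot is bounded, so $\mathbb E\|\delta_n\|^2\le Cn^{1/4}$ whichever pattern is selected. Also $\|b\|\le C(1+L)$. Wrong selections thus contribute at most $Cn^{1/4}(1+L)e^{-c_1n}$ to (2) in absolute value. Take $c<c_1$. □

The lower bound uses the two-constants theorem (Ransford, 1995, Section 4.3). Let $\mathcal J\subset(0,1]$ be a nondegenerate closed interval. There is $\kappa\in(0,1)$ such that every entire $\psi$ satisfies
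$$|\psi(0)|\le\Big(\max_{\mathcal J}|\psi|\Big)^\kappa\Big(\max_{|z|\le2}|\psi|\Big)^{1-\kappa}.$$

*Proof of Theorem 4(ii) and (iii). Step 1: reduction.* We may restrict to those $n$ with $\mathcal I(\delta_n;\omega)\ge0$. For them, (2) gives $\mathbb E_\omega\|\delta_n\|^2\le4\|b\|^2$. Let $F_n$ be the entire mean from Lemma 1. Then
$$\mathcal I(\delta_n;\omega)\le\|\Pi_Vb\|^2+2\|b\|\,\|\Pi_{V^\perp}F_n(\mu(\omega))\|.$$
By Appendix B, $V^\perp$ is spanned by finitely many vectors $g$ with witnesses $(S,j,\omega_0)$. Each $\omega_0$ has all $|\theta_i|\le1$. In a boxed class we choose the padded factors small enough to lie in the box. It suffices to prove $g^\top F_n(\mu(\omega))\to0$ for each such $g$.

*Step 2: a line of worlds.* Choose $\omega_1\in\mathcal C(1)$ with pattern $S$. Put
$$\omega_z=(1-z)\omega_0+z\omega_1,\qquad\psi_n(z)=\phi_j(z)^\top F_n(\mu(\omega_z)).$$
Suppose $z\in(0,1]$ and $\omega_z$ is in the class. Setting its $\theta_j$ to $\pm L_n$ leaves the label law unchanged and gives two worlds of $\mathcal C(L_n)$. Their changes are $b'\pm L_nw_{tj}(z)\phi_j(z)$, with $b'$ bounded. Tolerance, together with $2b'^\top\mathbb E\delta_n-\mathbb E\|\delta_n\|^2\le\|b'\|^2$, gives
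$$|\psi_n(z)|\le\frac{C}{L_n\,|w_{tj}(z)|}. \tag{7}$$

*Step 3: part (ii).* By openness, (7) holds on an interval $\mathcal J=[1-\eta,1]$ where $w_{tj}$ is bounded away from zero. Lemma 1 gives $|\psi_n|\le Ce^{C_1n}$ on $|z|\le2$. Hence
$$|\psi_n(0)|\le CL_n^{-\kappa}e^{C_1n}.$$
This tends to zero for $L_n=e^{C_2n}$ with $C_2>C_1/\kappa$.

*Step 4: part (iii).* The segment stays in the box. Regularity and the pattern $S$ are ensured by the nonvanishing of finitely many polynomials in $z$, all nonzero at $z=1$. So $\omega_z$ is in the class for all small $z>0$.

The affine function $w_{tj}(z)$ is not identically zero, so $|w_{tj}(z)|\ge cz$ for small $z>0$. For $0<z\le n^{-1/2}$, Lemma 1 gives $|\psi_n(z)-\psi_n(0)|\le C\sqrt n\,z$. With (7),
$$|\psi_n(0)|\le\frac C{L_nz}+C\sqrt n\,z.$$
Take $z=(L_n\sqrt n)^{-1/2}$, which is at most $n^{-1/2}$ for large $n$. The right side is then $O\big((\sqrt n/L_n)^{1/2}\big)$, which tends to zero. □
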